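# Linear Quadratic Control in Phases: Expected Regret and the Critical Ratio 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning algorithms for linear quadratic (LQ) control run a linear policy for a whole phase and revise it only when the phase ends. The model-free algorithm MFLQ of Abbasi-Yadkori, Lazić and Szepesvári is one of them, and its regret bound holds with high probability. We determine when such bounds can hold in expectation. Every system has an explicit critical ratio $r\ge 3/2$. Unless the initial policy is already optimal, expected regret $O(T^\alpha)$ requires $(1-\alpha-o(1))\log T/\log r$ phases: an algorithm that attains it with fewer has superpolynomial expected regret on another system. The bound allows data-dependent phase lengths and time-varying linear policies with memory. For $1/2\le\alpha<1$ we match it on every system, and we match the worst case $r=3/2$ with a model-free algorithm on a fixed schedule. In particular, doubling the phases is too fast. We also show that the expected regret of MFLQ can be exponential in its phase length.

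## 1 Introduction

Reinforcement learning algorithms for continuous control usually alternate between acting and learning. A policy is executed for a *phase*, and the data are then used to choose the next policy. Model-based methods refit the dynamics between phases, and model-free methods refit a value function. Long phases give accurate estimates and need few redeployments. They also carry a risk, since an unstable policy stays in place until its phase is over.

The MFLQ algorithm of Abbasi-Yadkori, Lazić and Szepesvári (2019) is of this kind. It controls an unknown LQ system for $T$ rounds, uses about $T^{1/3-\xi}$ phases, and has regret $\widetilde O(T^{2/3+\xi})$ with high probability. The bound says nothing about runs that produce an unstable policy, and the costs in the accompanying experiments are averaged over stable runs. One may hope to improve the result in three ways: a smaller exponent, fewer phases, and a bound in expectation. The first two are compatible. By the perturbation bounds of Mania et al. (2019), two phases give regret $\widetilde O(\sqrt T)$ with high probability.

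In this work, we find how far all three can be improved together. In the worst case over systems, the number of phases necessary and sufficient for expected regret $O(T^\alpha)$, with $1/2\le\alpha<1$, is
$$(1-\alpha+o(1))\,\frac{\log T}{\log(3/2)} .$$
We also find the exact constant for each system.

The number $3/2$ has a simple explanation. Suppose a gain has been used for $t$ rounds and the state is still small. The gain may nevertheless be unstable, with growth rate $\rho>1$, because noise can hide the instability with probability about $\rho^{-t}$. Another $\tau$ rounds then cost about $\rho^{2\tau}$. The product is harmless when $\tau\le t/2$.

The main difficulty is to turn this into a lower bound for all linear policies. A learner can insert occasional corrective steps, or use memory, at little cost. Such steps can cancel the growth of one given alternative system, so comparing two systems is not enough. We use a segment of alternatives, extend its parameter to the complex plane, and show by subharmonicity that the growth survives on most of the segment.

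### 1.1 Related work

Efficient model-based algorithms achieve $\widetilde O(\sqrt T)$ regret with high probability (Cohen et al., 2019; Mania et al., 2019). Among model-free methods, Krauth et al. (2019) obtain $\widetilde O(T^{2/3})$ by policy iteration, and Cassel and Koren (2021) obtain $\widetilde O(\sqrt T)$ by policy gradient. The known minimax lower bounds have order $\sqrt T$ and do not involve the number of phases (Simchowitz and Foster, 2020; Cassel et al., 2020; Ziemann and Sandberg, 2022).

The closest results are the expected regret bounds of Cassel et al. (2020) and Jedra and Proutiere (2022). Their algorithms inspect the state in every round and can fall back on a known stable policy. We borrow this fallback and determine how often the inspection is needed. Doubling schedules with linear policies, as in Dean et al. (2018) and Krauth et al. (2019), fall under our lower bound. In batched bandits, by contrast, $\Theta(\log\log T)$ batches give the minimax rate (Perchet et al., 2016; Gao et al., 2019). Han et al. (2026) prove a logarithmic lower bound for a different resource in LQ control, the number of transmitted bits.

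Our change of measure follows Lai and Robbins (1985), and its use for rare, expensive runs resembles Fan and Glynn (2021). Sahai and Mitter (2006) compare an error exponent with a growth rate in control over noisy channels. The power of time-varying linear controllers was shown by Khargonekar et al. (1985). Bounding matrix products from below by subharmonicity is an idea of Herman (1983).

## 2 Preliminaries

### 2.1 Linear quadratic control

The state $x_t\in\mathbb R^n$, action $a_t\in\mathbb R^d$ and cost $c_t$ satisfy
$$x_{t+1}=Ax_t+Ba_t+w_{t+1},\qquad c_t=x_t^\top Mx_t+a_t^\top Na_t,\qquad x_0=0 .$$
The matrices $M,N\succ0$ are known. The noise is i.i.d. Gaussian with a known positive definite covariance, which we take to be $I$ by a change of coordinates. As in MFLQ, the learner is given a stable gain $K_1$. The unknown system $\theta=(A,B)$ thus lies in
$$\Theta=\{(A,B):\rho(A-BK_1)<1\},$$
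where $\rho$ is the spectral radius.

Let $a=-K_*x$ be the optimal policy for $\theta$. Write $H_*$ for its value matrix, $\lambda_*=\operatorname{tr}H_*$ for its average cost, and $\Gamma_*=A-BK_*$. The expected regret is
$$R_T(\theta)=\mathbb E_\theta\sum_{t<T}c_t-T\lambda_* .$$
The letters $C,c$ denote positive constants that may depend on the system and on fixed parameters, but not on $T$.

### 2.2 Phased algorithms and the critical ratio

Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$ and the learner's internal randomness. A *phased algorithm* has update times $0=t_0<t_1<\dots<t_S=T$. At time $t_i$ it uses $\mathcal F_{t_i}$ in any way to choose $t_{i+1}$, vectors $b_t$ and matrices $K_{t,s}$. It then plays
$$a_t=b_t-\sum_{t_i<s\le t}K_{t,s}x_s,\qquad t_i\le t<t_{i+1}. \tag{1}$$
This includes static gains, dynamic linear controllers, added noise, and the scheduled random actions of MFLQ. Every algorithm is phased with $S=T$. In general, $S$ counts the rounds in which the learner may react to the data nonlinearly.

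For a stable matrix $\Gamma$, let $\Sigma(\Gamma)$ solve $\Sigma=\Gamma\Sigma\Gamma^\top+I$. Define
$$\operatorname{kl}(\Gamma,\Gamma')=\tfrac12\operatorname{tr}\big((\Gamma'-\Gamma)\Sigma(\Gamma)(\Gamma'-\Gamma)^\top\big),\qquad 
\gamma(\Gamma)=\inf_{\rho(\Gamma')>1}\frac{\operatorname{kl}(\Gamma,\Gamma')}{2\log\rho(\Gamma')} .$$
The numerator is the rate at which data from $\Gamma$ give evidence against $\Gamma'$. The denominator is the growth rate of the cost under $\Gamma'$. The *critical ratio* of a system is
$$r(\theta)=1+\gamma(\Gamma_*).$$

**Lemma 2.1.** *The function $\gamma$ is continuous and at least $1/2$. If $\Gamma$ has a real eigenvalue $\mu$, then*
$$\gamma(\Gamma)\le\frac{1-|\mu|}{(1+|\mu|)\log(2-|\mu|)} . \tag{2}$$
*The infimum of $r(\theta)$ over controllable $\theta\in\Theta$ with $K_*\ne K_1$ is $3/2$.*

The proof is in Appendix A. The right side of (2) decreases to $1/2$ as $|\mu|\uparrow1$, and it is below $1$ at $|\mu|=1/3$. So $r(\theta)<2$ whenever the optimal closed loop has a real pole of modulus at least $1/3$.

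## 3 Phased control of LQ systems

Algorithm 1 explores once and then deploys one estimated gain in stages of growing length. Version v1 is model-free and has a deterministic schedule. Version v2 also estimates the closed-loop matrix and adapts its schedule to it.

> **Algorithm 1** (stable gain $K_1$, horizon $T$, exponent $\alpha$)
>
> Set $m=\lceil T^\alpha\rceil$, $\varepsilon=1/\log T$ and $s_1=\lceil\varepsilon^5m\rceil$.
>
> 1. For $m$ rounds play $a_t=-K_1x_t+b_t$ with independent $b_t\sim\mathcal N(0,I)$. Compute $\widehat K$ as in Section 4. In v2, also compute $\widehat\Gamma$.
> 2. If $\widehat K$ is undefined or $\|\widehat K\|>\log T$, play $K_1$ to the end. In v2, do so also if $\widehat\Gamma$ is undefined or not stable.
> 3. Set $g=1/2$ in v1 and $g=(1-\varepsilon)\gamma(\widehat\Gamma)$ in v2. Set $s_{j+1}=s_j+\lfloor gs_j\rfloor$.
> 4. Play $\widehat K$ and run a test at each time $m+s_j<T$. After the first failed test, play $K_1$ to the end.
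>
> The test at time $m+s$ requires $\|x_{m+s}\|\le T$. In v2 it also requires, for all $\Gamma'$ with $\rho(\Gamma')>1$,
> $$\ell_s(\Gamma'):=\tfrac12\sum_{t=m}^{m+s-1}\big(\|x_{t+1}-\Gamma'x_t\|^2-\|x_{t+1}-\widehat\Gamma x_t\|^2\big)\ge(1-\varepsilon)\,s\operatorname{kl}(\widehat\Gamma,\Gamma').$$

Our main results are a lower bound for all phased algorithms and a matching upper bound for Algorithm 1.

**Theorem 3.1.** *Let $\theta\in\Theta$ have $K_*\ne K_1$, and let $r>r(\theta)$ and $p\in(0,1]$. There are $c_0>0$ and a probability measure $\nu$ on a segment of controllable systems in $\Theta$ with the following property. Take any phased algorithm, $T\ge3$ and $L\ge c_0^{-1}\log T$. Suppose that $R_T(\theta)\le c_0L$ and that, with probability at least $p$ under $\theta$, some phase satisfies*
$$t_{i+1}+L\ge r\,(t_i+L). \tag{3}$$
*Then*
$$\nu\{\theta':R_T(\theta')\ge e^{c_0L}\}\ge1/2 .$$

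A run with at most $S$ phases always contains a phase satisfying (3) for $L=Tr^{-S}$, since otherwise $T+L<r^SL=T$. So, as long as $Tr^{-S}\ge c_0^{-1}\log T$, an algorithm with $S$ phases either has regret of order $Tr^{-S}$ or more on $\theta$, or has exponentially larger regret elsewhere.

**Theorem 3.2.** *Let $1/2\le\alpha<1$. Both versions of Algorithm 1 have $R_T(\theta)=O(T^\alpha)$ for every $\theta\in\Theta$. Version v1 uses at most $(1-\alpha+o(1))\log T/\log(3/2)$ phases. With probability tending to one, v2 uses at most $(1-\alpha+o(1))\log T/\log r(\theta)$ phases.*

The next corollary, with Lemma 2.1, shows that both constants are optimal.

**Corollary 3.3.** *Let $\theta\in\Theta$ have $K_*\ne K_1$.*

*(a) Consider one phased algorithm for each horizon $T$. Suppose that $R_T$ grows at most polynomially on each system in $\Theta$, and that $R_T(\theta)=O(T^\alpha)$ with $0\le\alpha<1$. Then for every $\epsilon>0$, with probability tending to one under $\theta$, the number of phases exceeds $(1-\alpha-\epsilon)\log T/\log r(\theta)$.*

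*(b) Consider a phased algorithm that does not use $T$ and has deterministic update times with $t_{i+1}/t_i\to q>r(\theta)$. If $R_T(\theta)=o(T)$, then some $\theta'\in\Theta$ has $R_T(\theta')\ge e^{cT}$ for infinitely many $T$.*

In particular, no phased algorithm on a doubling schedule has sublinear expected regret on all of $\Theta$.

MFLQ has far more phases than part (a) requires. Its guarantee still cannot be strengthened to expectation, because its first new policy runs longer than the exploration data can justify. Let $T_v$ be the number of rounds for which it evaluates each policy. This is $T^{2/3+\xi}$ in its first version and $T^{3/4}/2$ in its second.

**Theorem 3.4.** *Let $n=d=1$, $M=N=1$, $K_1=0$ and $0<\xi<1/4$. For either version of MFLQ and any fixed exploration variance, there is a controllable $\theta'\in\Theta$ with $R_T(\theta')\ge e^{T_v/3}$ for all large $T$.*

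To prove the first two theorems, we express regret through the deviations $u_t=a_t+K_*x_t$ from the optimal action. The following standard relation is proved in Appendix A.

**Lemma 3.5.** *There is a constant $C$ such that every algorithm satisfies*
$$R_T(\theta)\le C\,\mathbb E_\theta\sum_{t<T}\|u_t\|^2,\qquad \mathbb E_\theta\sum_{t<T}\|u_t\|^2\le C\max\{R_T(\theta),1\}.$$

## 4 Value function estimation

Write $z=(x,a)$. For a symmetric matrix $H$, let $G(H)=\operatorname{diag}(M,N)+(A\;B)^\top H(A\;B)$, so that
$$z_t^\top G(H)z_t=c_t+\mathbb E[x_{t+1}^\top Hx_{t+1}\mid z_t]-\operatorname{tr}H .$$
Following MFLQ, we estimate $G(H)$ by regressing $c_t+x_{t+1}^\top Hx_{t+1}-\operatorname{tr}H$ on the quadratic monomials of $z_t$. We use only the rounds $t<m$ with $\|z_t\|\le1$, which gives exponential concentration. Call the estimate $\widehat G(H)$.

Starting from $H=0$, we apply the update $H\leftarrow\widehat G_{11}-\widehat G_{12}\widehat G_{22}^{-1}\widehat G_{21}$, with $\widehat G=\widehat G(H)$, a total of $T$ times on the same data. We set $\widehat K=\widehat G_{22}^{-1}\widehat G_{21}$ at the last iterate. In v2 we also regress $x_{t+1}$ on $z_t$ over the same rounds to get $(\widehat A,\widehat B)$, and set $\widehat\Gamma=\widehat A-\widehat B\widehat K$.

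The map $H\mapsto\widehat G(H)-G(H)$ is linear. Let $\delta$ be the larger of its norm and $\|(\widehat A\;\widehat B)-(A\;B)\|$, with $\delta=\infty$ if either regression is singular.

**Lemma 4.1.** *For $0<v\le1$ we have $\mathbb P(\delta>v)\le Ce^{-cmv^2}$. If $\delta\le c$, then $\widehat K$ is defined and $\|\widehat K-K_*\|\le C(\delta+1/T)$.*

The proof is in Appendix B. There and below we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013): if $y\sim\mathcal N(0,I_k)$ and $\|Q\|\le1$, then $\mathbb P(|y^\top Qy-\operatorname{tr}Q|>kv)\le2e^{-ckv^2}$ for $0<v\le1$.

## 5 Analysis of phased algorithms

### 5.1 The lower bound

Fix $\theta,r,p$ as in Theorem 3.1. No constant in this subsection depends on the algorithm.

**The alternatives.** Since $r-1>\gamma(\Gamma_*)$, a nonempty open set of matrices $\Gamma'$ satisfies $2(r-1)\log\rho(\Gamma')>\operatorname{kl}(\Gamma_*,\Gamma')$. Observability from a fixed nonzero row of $K_*-K_1$ holds for generic $\Gamma'$, so we choose $\Gamma'$ with both properties. Put $\rho=\rho(\Gamma')>1$ and $\kappa=\operatorname{kl}(\Gamma_*,\Gamma')>0$. Fix $\eta>0$ with
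$$2(r-1)(\log\rho-\eta)\ge\kappa+\eta. \tag{4}$$

By pole placement, $\Gamma'+B'(K_*-K_1)$ is stable for a nonempty open set of matrices $B'$. As $\Gamma'$ is cyclic, we can choose one for which $(\Gamma',B')$ is controllable. Define
$$\theta_\zeta=(\Gamma'+\zeta B'K_*,\ \zeta B').$$
For $\zeta$ in a short interval $J=[\zeta_0,1]$ with $0<\zeta_0<1$, these systems are controllable and belong to $\Theta$. In terms of $u_t=a_t+K_*x_t$, where $K_*$ always refers to $\theta$, the dynamics are
$$\theta:\ x_{t+1}=\Gamma_*x_t+Bu_t+w_{t+1},\qquad\quad \theta_\zeta:\ x_{t+1}=\Gamma'x_t+\zeta B'u_t+w_{t+1}.$$

**One phase.** Consider a phase that starts at time $\sigma$ and has length $\tau$. Let $e_{t+1}=x_{t+1}-\Gamma_*x_t-Bu_t$. By (1) and induction, the states in the phase are causal affine functions of these residuals. Hence
$$u_{\sigma+k}=\bar u_k+\sum_{j=1}^kE_{kj}\,e_{\sigma+j},\qquad 0\le k<\tau,$$
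with $\mathcal F_\sigma$-measurable coefficients. This identity is algebraic and holds under every system.

Call $D=\sum_{k,j}\|E_{kj}\|_F^2$ the *energy* of the phase. Under $\theta$ we have $e_t=w_t$, so $\mathbb E_\theta[\sum_k\|u_{\sigma+k}\|^2\mid\mathcal F_\sigma]\ge D$. Writing $D_i$ for the energy of phase $i$ and summing,
$$\mathbb E_\theta\sum_iD_i\le\mathbb E_\theta\sum_{t<T}\|u_t\|^2. \tag{5}$$

Under $\theta_\zeta$, the variables $x_{\sigma+k}$, $e_{\sigma+k}$ and $u_{\sigma+k}$ are affine in the noise of the phase. Let $X_k$, $Y_k$ and $U_k$ be their coefficients of $w_{\sigma+1}$. Then $X_1=Y_1=I$ and
$$U_k=\sum_{j\le k}E_{kj}Y_j,\quad X_{k+1}=\Gamma'X_k+\zeta B'U_k,\quad Y_{k+1}=(\Gamma'-\Gamma_*)X_k+(\zeta B'-B)U_k. \tag{6}$$
Thus $X_k(\zeta)$ is a matrix polynomial in $\zeta$. For $\tau\ge2$, independence of the noise gives
$$\mathbb E_{\theta_\zeta}[c_{\sigma+\tau-1}\mid\mathcal F_\sigma]\ge\lambda_{\min}(M)\,\|X_{\tau-1}(\zeta)\|^2. \tag{7}$$

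The next lemma shows that a phase of low energy cannot suppress the growth on most alternatives.

**Lemma 5.1.** *There are a probability measure $\nu$ on $J$ and constants $c_1>0$, $\tau_0\ge2$ such that every phase with $\tau\ge\tau_0$ and $D\le c_1\tau$ satisfies*
$$\nu\{\zeta:\|X_{\tau-1}(\zeta)\|<(\rho e^{-\eta})^\tau\}\le1/4 .$$

*Proof.* Let $\omega$ be the harmonic measure at $0$ of the domain $\{\zeta\in\mathbb C:|\zeta|<2\}\setminus J$. It is a probability measure on $J\cup\{|\zeta|=2\}$ with $\omega(J)>0$. Every subharmonic function $h$ on $\mathbb C$ satisfies $h(0)\le\int h\,d\omega$ (Ransford, 1995, Chapter 4). Let $\nu$ be $\omega$ conditioned on $J$, and put $\epsilon=\eta\,\omega(J)/12$ and $\beta=\rho e^\epsilon$.

We first bound $X_k(\zeta)$ from above for complex $|\zeta|\le2$. Choose an operator norm $|\cdot|$ on complex $n\times n$ matrices with $|\Gamma'|\le\beta$. Let $C_0=\max\{1,|\Gamma'-\Gamma_*|\}$, and define
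$$d_k=\Big(\sum_j\|E_{kj}\|_F^2\Big)^{1/2},\qquad m_k=\max_{j\le k}\beta^{-j}\max\{|X_j|,|Y_j|/C_0\}.$$
Since $\beta>1$, the first equation of (6) gives $\|U_k\|\le Cd_k\beta^km_k$. The other two then give $m_{k+1}\le(1+Cd_k)m_k$. Also $m_1\le1$ and $\sum_kd_k\le\sqrt{\tau D}$. Therefore
$$\|X_{\tau-1}(\zeta)\|\le C\beta^\tau\exp\big(C\sqrt{\tau D}\big).$$

Let $h(\zeta)=\tau^{-1}\log\|X_{\tau-1}(\zeta)\|-\log\rho$. The logarithm of the norm of a matrix polynomial is subharmonic, so $h$ is subharmonic. For small $c_1$ and large $\tau_0$, the last display gives $h\le2\epsilon$ on $|\zeta|\le2$. At $\zeta=0$ the input has no effect, so $X_{\tau-1}(0)=(\Gamma')^{\tau-2}$. Hence $h(0)\ge-\epsilon$ for large $\tau_0$. It follows that
$$\omega(J)\int(2\epsilon-h)\,d\nu\le\int(2\epsilon-h)\,d\omega\le2\epsilon-h(0)\le3\epsilon .$$
By Markov's inequality, $\nu\{h<-\eta\}\le3\epsilon/(\eta\,\omega(J))=1/4$. ∎

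Let $\Lambda_t^\zeta$ be the likelihood ratio of $\theta_\zeta$ to $\theta$ on $\mathcal F_t$.

**Lemma 5.2.** *There is a constant $C$ such that for each $\zeta\in J$, with probability at least $1-p/8$ under $\theta$,*
$$\log\Lambda^\zeta_t\ge-(\kappa+\eta)t-C\Big(1+\sum_{s<T}\|u_s\|^2\Big)\qquad\text{for all }t\le T .$$

*Proof.* Put $\Delta=\Gamma'-\Gamma_*$ and $f_s=\Delta x_s+(\zeta B'-B)u_s$. Under $\theta$,
$$\log\Lambda_t^\zeta=\sum_{s<t}\big(f_s^\top w_{s+1}-\tfrac12\|f_s\|^2\big).$$
Choose $\epsilon>0$ with $(1+\epsilon)^3\kappa\le\kappa+\eta$. Apply the maximal inequality to the mean-one martingale $\exp\sum_{s<t}(-\epsilon f_s^\top w_{s+1}-\epsilon^2\|f_s\|^2/2)$. With probability at least $1-p/16$, for all $t\le T$,
$$\log\Lambda^\zeta_t\ge-\frac{1+\epsilon}2\sum_{s<t}\|f_s\|^2-\frac{\log(16/p)}\epsilon .$$

Let $x^*$ be the trajectory of $K_*$ on the same noise. Stability of $\Gamma_*$ gives $\sum_{s<t}\|x_s-x_s^*\|^2\le C\sum_{s<t}\|u_s\|^2$. So
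$$\sum_{s<t}\|f_s\|^2\le(1+\epsilon)\sum_{s<t}\|\Delta x_s^*\|^2+C\sum_{s<T}\|u_s\|^2 .$$
By the ergodic theorem, $t^{-1}\sum_{s<t}\|\Delta x^*_s\|^2\to2\kappa$ almost surely. Hence, with probability at least $1-p/16$, this sum is at most $2(1+\epsilon)\kappa t+C$ for all $t$. Combining the three bounds proves the lemma. ∎

**Proof of Theorem 3.1.** We identify $\zeta$ with $\theta_\zeta$. The constants $C$ below do not depend on $c_0$. Note that $c_0L\ge\log T\ge1$.

Let $\sigma$ and $\tau$ be the start and length of the first phase satisfying (3), with $\sigma=\infty$ if there is none. Then $\sigma$ is a stopping time, and $\tau\ge(r-1)(\sigma+L)$ when $\sigma<\infty$. By Lemma 3.5, (5) and Markov's inequality, the event
$$\mathcal A=\{\sigma<\infty\}\cap\Big\{\sum_{t<T}\|u_t\|^2+\sum_iD_i\le Cc_0L\Big\}$$
has $\mathbb P_\theta(\mathcal A)\ge p/2$ for a suitable $C$. For small $c_0$, Lemma 5.1 applies to this phase on $\mathcal A$.

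Let $\mathcal A_\zeta$ be the part of $\mathcal A$ on which $\|X_{\tau-1}(\zeta)\|\ge(\rho e^{-\eta})^\tau$. By Fubini's theorem, $\int\mathbb P_\theta(\mathcal A\setminus\mathcal A_\zeta)\,d\nu\le\mathbb P_\theta(\mathcal A)/4$. So $\mathbb P_\theta(\mathcal A_\zeta)\ge p/4$ for all $\zeta$ in a set of $\nu$-measure at least $1/2$.

Fix such a $\zeta$. With probability at least $p/8$, both $\mathcal A_\zeta$ and the event of Lemma 5.2 occur. In that case, by (4) and for small $c_0$,
$$\begin{aligned}\log\big(\Lambda^\zeta_\sigma\|X_{\tau-1}(\zeta)\|^2\big)&\ge2\tau(\log\rho-\eta)-(\kappa+\eta)\sigma-Cc_0L\\&\ge(\kappa+\eta)L-Cc_0L\ \ge\ \kappa L .\end{aligned}$$
Using (7) and changing measure at time $\sigma$,
$$\mathbb E_{\theta_\zeta}\sum_{t<T}c_t\ge\lambda_{\min}(M)\,\mathbb E_\theta\big[\mathbf 1_{\sigma<\infty}\Lambda^\zeta_\sigma\|X_{\tau-1}(\zeta)\|^2\big]\ge\frac p8\lambda_{\min}(M)e^{\kappa L}.$$
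The optimal average cost of $\theta_\zeta$ is at most that of $K_1$, which is bounded on $J$. Passing to regret therefore subtracts at most $CT\le Ce^{c_0L}$. As $L\ge1/c_0$, what remains exceeds $e^{c_0L}$ when $c_0$ is small. ∎

**Proof of Corollary 3.3.** If infinitely many sets have $\nu$-measure at least $1/2$, some point lies in infinitely many of them. So if Theorem 3.1 applies for infinitely many $T$, one fixed $\theta'$ has $R_T(\theta')\ge e^{c_0L}$ infinitely often.

(a) Let $S=(1-\alpha-\epsilon)\log T/\log r(\theta)$. Suppose that, for infinitely many $T$, there are at most $S$ phases with probability at least some $p>0$. Choose $r>r(\theta)$ so close to $r(\theta)$ that $L=Tr^{-S}\ge T^{\alpha+\epsilon/2}$. The theorem applies for all large such $T$, which contradicts polynomial growth on $\theta'$.

(b) Take $r\in(r(\theta),q)$, $T=t_{i+1}$ and $L=T/r-t_i$. Then $L$ has order $T$, and the last phase satisfies (3). ∎

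### 5.2 The upper bound

**Proof of Theorem 3.2.** Fix $\theta$ and let $T$ be large. By Lemma 3.5 it suffices to bound $\mathbb E\sum_t\|u_t\|^2$. Exploration contributes $O(m)$, and $x_m$ is a centered Gaussian with bounded covariance.

Let $\mathcal G=\{\delta\le\varepsilon^2\}$. When $\widehat K$ is deployed, put $\Gamma=A-B\widehat K$, and let $\tilde x_t$ be the trajectory that would result if $\widehat K$ were never abandoned. We may evaluate all tests on $\tilde x$.

*Accurate estimates.* On $\mathcal G$, Lemma 4.1 shows that $\Gamma$ and $\widehat\Gamma$ are within $C\varepsilon^2$ of $\Gamma_*$, and that the fallback in step 2 is not used. In particular $\|\Gamma^k\|\le Ce^{-ck}$. The rounds played with $\widehat K$ contribute at most
$$C\,\mathbb E\big[\mathbf 1_{\mathcal G}(\delta^2+T^{-2})(T+\|x_m\|^2)\big]=O(T/m).$$

Next we show that the tests rarely fail on $\mathcal G$. Define
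$$V_s=\frac1s\sum_{t=m}^{m+s-1}\tilde x_t\tilde x_t^\top,\qquad Z_s=\frac1s\sum_{t=m}^{m+s-1}(\tilde x_{t+1}-\widehat\Gamma\tilde x_t)\tilde x_t^\top .$$
Condition on $\mathcal F_m$. If $x_m=0$, the entries of $sV_s$ and $sZ_s$ are quadratic forms of bounded norm in the noise. The means of $V_s$ and $Z_s$ are $\Sigma(\Gamma)+O(1/s)$ and $O(\varepsilon^2)$. A starting point with $\|x_m\|\le\log T$ changes $V_s$ and $Z_s$ by $O(\log T/\sqrt s)$ whenever the total squared noise is $O(s)$.

Now apply Hanson–Wright, Gaussian tail bounds and a union bound. On $\mathcal G$, outside an event of probability smaller than every power of $1/T$, all test times satisfy
$$\|V_s-\Sigma(\widehat\Gamma)\|\le C\varepsilon^2,\qquad\|Z_s\|_F\le C\varepsilon^2,\qquad\|\tilde x_{m+s}\|\le T .$$
If $\rho(\Gamma')>1$, then $\Delta=\Gamma'-\widehat\Gamma$ has $\|\Delta\|_F\ge c$, and $\operatorname{kl}(\widehat\Gamma,\Gamma')\ge\|\Delta\|_F^2/2$. Hence
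$$\frac{\ell_s(\Gamma')}s=\tfrac12\operatorname{tr}(\Delta V_s\Delta^\top)-\operatorname{tr}(\Delta^\top Z_s)\ge(1-C\varepsilon^2)\operatorname{kl}(\widehat\Gamma,\Gamma'),$$
and every test passes.

After a failure at time $t$, the remaining rounds contribute at most $C(T+\|\tilde x_t\|^2)$ in conditional expectation. On $\mathcal G$, the second moment of $T+\sum_t\|\tilde x_t\|^2$ is polynomial in $T$. By Cauchy–Schwarz, failures on $\mathcal G$ contribute $o(1)$.

*Inaccurate estimates.* Condition on $\mathcal F_m$. The fallback in step 2 contributes at most $C(T+\|x_m\|^2)$. Otherwise $\|\Gamma\|\le C\log T$. Put $\bar\rho=\max\{1,\rho(\Gamma)\}$. Schur triangularization gives, for $k\le T$,
$$\|\Gamma^k\|\le n(1+k\|\Gamma\|_F)^n\bar\rho^{\,k}\le T^C\bar\rho^{\,k}.$$
So playing $\widehat K$ for $\tau$ rounds from a state $x$, and then $K_1$ to the end, contributes in expectation at most
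$$T^C(1+\|x\|^2)\,\bar\rho^{\,2\tau}. \tag{8}$$

We claim that
$$\mathbb P(\text{the test at time }m+s\text{ passes}\mid\mathcal F_m)\le T\bar\rho^{\,1-2gs}. \tag{9}$$
This is trivial if $\bar\rho=1$, so suppose $\bar\rho>1$.

- In v1, $\tilde x_{m+s}$ is Gaussian with standard deviation at least $\|\Gamma^{s-1}\|\ge\bar\rho^{\,s-1}$ in some direction. Its norm is thus at most $T$ with probability at most $T\bar\rho^{\,1-s}$.
- In v2, passing implies $\ell_s(\Gamma)\ge2gs\log\bar\rho$ by the definition of $\gamma$. Since $e^{\ell_s(\Gamma)}$ is a likelihood ratio with conditional mean one, Markov's inequality gives (9).

The stage that follows a passed test at time $m+s_j$ has length at most $gs_j$ and starts from a state of norm at most $T$. By (8) and (9), all such stages together contribute at most $T^C$. The first stage has length $s_1$. So the conditional contribution of all rounds after time $m$ is at most
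$$(1+\|x_m\|^2)\exp(Cs_1\log\log T).$$
By Lemma 4.1, $\mathbb P(\mathcal G^c)\le Ce^{-c\varepsilon^4m}$, while $s_1\log\log T=o(\varepsilon^4m)$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $o(1)$. In total, $R_T(\theta)=O(m+T/m)=O(T^\alpha)$.

*Number of phases.* We have $s_{j+1}\ge(1+g-1/s_1)s_j$ and $s_1=T^{\alpha-o(1)}$. So there are at most $(1-\alpha+o(1))\log T/\log(1+g)$ phases. In v1, $g=1/2$. In v2, Lemma 2.1 gives $g=\gamma(\Gamma_*)+o(1)$ on $\mathcal G$. ∎

### 5.3 The expected regret of MFLQ

**Proof of Theorem 3.4.** With $K_1=0$, both versions of MFLQ begin with at most $2T_v$ rounds. In these rounds $a_t=0$, except for at most $T_v$ random actions drawn from $\mathcal N(0,\sigma_a^2)$. Both versions then play for $T_v$ rounds the gain $K_2$ that is greedy for the estimated state-action value function of $K_1$.

Choose $\mu\in(0,1)$ so that $k=\mu/(2\sqrt{1-\mu^2})\ge8\sigma_a$. Define
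$$\theta=(\mu,B),\quad B=\frac{\mu}{2k},\qquad\qquad\theta'=(\mu,B'),\quad B'=\frac{\mu+3}k .$$
Under $\theta$, the value matrix of $K_1$ is $H=1/(1-\mu^2)=1/B^2$. The exact greedy gain is $BH\mu/(1+B^2H)=k$.

The estimates in the first phase are consistent (Abbasi-Yadkori et al., 2019, Lemmas 4.1 and 4.2). Here this also follows from the law of large numbers, since they are computed from sample moments of a stable Gaussian autoregression. So $|K_2-k|\le k/4$ with probability tending to one under $\theta$. On this event, $|\mu-B'K_2|\ge2$.

When $K_2$ is chosen, the log-likelihood ratio of $\theta'$ to $\theta$ is $\sum_t(f_tw_{t+1}-f_t^2/2)$, where $f_t=(B'-B)a_t$. We have
$$\mathbb E\sum_tf_t^2\le16\sigma_a^2T_v/k^2\le T_v/4 .$$
By the inequalities of Markov and Chebyshev, the log-likelihood ratio is at least $-T_v$ with probability at least $3/4-o(1)$ under $\theta$. Hence, for large $T$,
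$$\mathbb P_{\theta'}(|\mu-B'K_2|\ge2)\ge\tfrac12e^{-T_v}.$$
On this event, the last of the next $T_v$ rounds has conditional expected cost at least $4^{T_v-2}$. Thus $R_T(\theta')\ge(4/e)^{T_v}/32-CT$. The claim follows because $\log(4/e)>1/3$. ∎

## 6 Discussion

For algorithms that hold a linear policy during each phase, high-probability and expected regret behave differently. Two phases suffice for the first. For the second, elapsed time can grow by at most the factor $r(\theta)$ per phase once it is well above the regret budget. With $\sqrt T$ regret, this means about $1.23\log T$ phases in the worst case, and a model-free method attains that number.

The lower bound depends on linearity within a phase. A controller with a built-in switch, tested in every round, counts here as having $T$ phases. Our constants use Gaussian noise, and we have not optimized the dependence of the regret on the dimensions. We make no claim that v2 is computationally efficient. Whether a model-free algorithm can attain the ratio $r(\theta)$ on every system remains open.

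## A The critical ratio and the regret identity

### A.1 Proof of Lemma 2.1

The bound $\gamma\ge1/2$ is a form of Bode's integral formula. Let $x_t$ be the stationary process with closed loop $\Gamma$. The residual $x_{t+1}-\Gamma'x_t$ has mean squared norm $n+2\operatorname{kl}(\Gamma,\Gamma')$. Its transfer function from the noise is $\Phi(\zeta)=(\zeta I-\Gamma')(\zeta I-\Gamma)^{-1}$.

Since $y\ge1+\log y$, we have $\|\Phi\|_F^2\ge n+\log|\det\Phi|^2$. Average this over the unit circle. Parseval's identity and Jensen's formula give
$$\operatorname{kl}(\Gamma,\Gamma')\ge\sum_j\max\{0,\log|\lambda_j(\Gamma')|\}\ge\log\rho(\Gamma').$$

For continuity, let $\Gamma_k\to\Gamma$. All $\Gamma'$ with $\rho(\Gamma')>1$ are at distance at least $c$ from $\Gamma$, and $\Sigma(\Gamma_k)\to\Sigma(\Gamma)\succeq I$. So $\operatorname{kl}(\Gamma_k,\Gamma')/\operatorname{kl}(\Gamma,\Gamma')\to1$ uniformly over these $\Gamma'$.

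For (2), we may assume $\mu\ge0$, because $\gamma(-\Gamma)=\gamma(\Gamma)$. Let $v$ be a unit left eigenvector for $\mu$. Then $v^\top\Sigma(\Gamma)v=1/(1-\mu^2)$. The matrix $\Gamma'=\Gamma+2(1-\mu)vv^\top$ has eigenvalue $2-\mu$, and $\operatorname{kl}(\Gamma,\Gamma')=2(1-\mu)/(1+\mu)$.

Finally, let $A$ be diagonal with distinct entries in $(0,1)$, and let all entries of $B$ equal $b>0$. This system is controllable, and it lies in $\Theta$ for small $b$. The gain $K_*=(N+B^\top H_*B)^{-1}B^\top H_*A$ is nonzero and tends to zero with $b$. So $K_*\ne K_1$ for small $b$, and $\gamma(\Gamma_*)\to\gamma(A)$. By (2), $\gamma(A)\to1/2$ as an entry of $A$ tends to $1$. ∎

### A.2 Proof of Lemma 3.5

If either $R_T$ or $\mathbb E\sum_t\|u_t\|^2$ is finite, then all states and actions have finite second moments, so we may assume this. Put $v_k=\mathbb E\,x_k^\top H_*x_k$. Summing the Bellman equation gives
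$$R_k+v_k=\mathbb E\sum_{t<k}u_t^\top(N+B^\top H_*B)u_t\ge0 .$$
This proves the first inequality.

Since $M,N\succ0$, we have $v_k\le C_1\mathbb Ec_{k-1}+\lambda_*=C_1(R_k-R_{k-1})+C_2$ for constants $C_1,C_2>0$. Together with $R_k\ge-v_k$, this gives $(1+C_1)R_k\ge C_1R_{k-1}-C_2$. By induction from $R_0=0$, we get $R_k\ge-C_2$ for all $k$. Hence $R_T+v_T\le(1+C_1)(R_T+C_2)$, which proves the second inequality. ∎

## B Proof of Lemma 4.1

In this proof, $b_t$ is revealed at time $t$. Since $K_1$ is stable, $(z_0,\dots,z_{m-1})$ is a centered Gaussian vector whose covariance has bounded norm. By Hanson–Wright, $\sum_t\|z_t\|^2\le Cm$ except with probability $2e^{-cm}$. On this event, at least half of the $z_t$ have norm at most a constant.

After each such round, the conditional density of the next $z_t$ is bounded below on the unit ball. Let $\psi_t$ be the feature vector of either regression, multiplied by $\mathbf 1_{\|z_t\|\le1}$. Distinct monomials are linearly independent on the ball, so in these rounds the conditional mean of $\psi_t\psi_t^\top$ is at least $cI$. Azuma's inequality, applied to each entry, gives $\sum_t\psi_t\psi_t^\top\succeq cmI$ except with probability $Ce^{-cm}$.

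Let $y_{t+1}$ be an entry of $x_{t+1}$ or of $x_{t+1}x_{t+1}^\top$, minus its conditional mean given $z_t$. The vectors $\psi_ty_{t+1}$ are martingale differences with uniformly subexponential conditional tails. By Bernstein's inequality, $\|\sum_t\psi_ty_{t+1}\|\le mv$ except with probability $Ce^{-cmv^2}$. Multiplying by the inverse Gram matrix and rescaling $v$ proves the first claim.

For the second claim, note that the update with $G$ in place of $\widehat G$ is the Riccati iteration. It converges from $0$ to $H_*$. Its derivative at $H_*$ is $X\mapsto\Gamma_*^\top X\Gamma_*$, which has spectral radius below one. In a suitable norm, it is therefore a contraction with some factor $\vartheta<1$ on a ball around $H_*$.

Near the closure of the exact orbit, $G_{22}\succeq N/2$, so the update is a smooth function of $H$ and of the estimated map. For small $\delta$, the estimated iteration is thus well defined and enters the ball after a fixed number of steps. From then on, its distance $e_k$ to $H_*$ satisfies $e_{k+1}\le\vartheta e_k+C\delta$, and it stays in the ball. So $e_T\le C(\delta+\vartheta^T)$. The greedy gain is Lipschitz in $\widehat G$ on this region, which gives $\|\widehat K-K_*\|\le C(\delta+1/T)$. ∎
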